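# Fundamental Limits of Semi-Blind Deconvolution: Continuous Side Information on the Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear convolution of a real source of length $m$ with a real channel of length $n\ge 2$ does not in general determine its two factors. Choudhary and Mitra described the kernel responsible for this and argued heuristically that $\Theta(m)$ further constraints on the source are needed. We ask how many continuous measurements of the source make *every* non-zero source and channel identifiable from the noiseless output. Linear measurements obey the heuristic: at least $m-1$ are needed. Non-linear measurements do not. We exhibit $2n-1$ quadratic statistics from which one semidefinite program recovers every such pair up to a common sign, with no assumption on the zeros of either signal. For recovery up to scale, $2n-2$ ratios of these statistics suffice. Our main result is an exact converse: for every $n\ge2$ and $m\ge 5(n-1)$, neither count can be lowered by any continuous measurements that are invariant to the sign of the source. Without sign invariance, $2n-O(\log n)$ measurements remain necessary for $m\ge 2n-1$.

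## I. Introduction

Blind deconvolution asks for a source $x\in\mathbb R^m$ and a channel $y\in\mathbb R^n$ given their linear convolution $z=x\star y$. Choudhary and Mitra [1] traced its ambiguities to the rank two null space of the lifted convolution map, which they call the ambiguity kernel. They proved that almost every pair is unidentifiable when $m,n\ge4$ are even. The kernel has $m+n-3$ degrees of freedom, which led them to suggest that a semi-blind formulation needs $\Theta(m)$ additional constraints on $x$ [1, Sec. IV-B]. They also pointed out that any remedy must handle the recursively defined part of the kernel, for which they found no simple parameterization.

We determine the cost of removing the whole kernel. The receiver is given $z$ and $p$ numbers $F(x)$ that depend continuously on the source. The source is arbitrary, so it need not carry training symbols, and nothing is known about the channel except its length. For sign-invariant $F$ and $m\ge5(n-1)$, the least $p$ that makes every non-zero pair identifiable up to scale is exactly $2n-2$.

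### A. Numerical Examples and Intuition

Consider
$$x=(1,2,1,2),\quad y=(2,1),\qquad x'=(2,1,2,1),\quad y'=(1,2).$$
Both pairs produce the output $(2,5,4,5,2)$. The two sources have the same autocorrelation, and so do the two channels. Complete knowledge of both autocorrelations therefore leaves this ambiguity in place. The time-weighted energy $\sum_k kx_k^2$, indexed from $k=0$, removes it: its value is $18$ for $x$ and $12$ for $x'$. We shall show that $n$ autocorrelation lags and $n-1$ time-weighted lags of the source remove all ambiguities.

For a lower bound, fix a non-zero $g\in\mathbb R^{m-1}$ and consider the rotational ambiguity of [1],
$$x_\theta=(g,0)\cos\theta+(0,g)\sin\theta .$$
Any two of these sources produce a common output through suitable channels of length two. A continuous sign-invariant function $F(x_\theta)\in\mathbb R$ has period $\pi$, so it takes some value at two non-collinear sources. Hence two numbers are needed when $n=2$.

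For general $n\le m$, this argument shows that $F$ embeds the projective space $\mathbb{RP}^{n-1}$ in $\mathbb R^p$. That cannot give the exact answer, because many projective spaces embed below dimension $2n-2$. The exact answer comes from letting the common factor $g$ move as well.

### B. Related Work

Identifiability of all pairs under subspace constraints was studied by Li, Lee and Bresler [2] and by Kech and Krahmer [3]. Over the complex field, [3] shows that subspaces of dimensions $k,n\ge 2$ require $2(k+n)-4$ observations. For linear convolution with an unconstrained channel, this means at least $(m+n-3)/2$ linear constraints on the source, in agreement with the heuristic of [1].

The closest work uses quadratic side information. Jaganathan and Hassibi [4] and Walk, Jung, Pfander and Hassibi [5] recover both signals by semidefinite programming from $z$ and the complete autocorrelations of *both* signals. Walk and Hassibi [6] prove stability over the reals. For real signals this side information consists of $m+n$ numbers, of which $n$ concern the channel. The source and the time-reversed channel must have no common zero, and the example above shows that this restriction cannot simply be dropped. Our program uses $2n-1$ numbers, all about the source, and has no such restriction.

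The first step of our recovery proof adapts the Sylvester certificate of [4], [5]. The second is a positivity argument of the kind that gives uniqueness in rational covariance extension [7]. The last follows Madelung's splitting of kinetic energy in terms of a density and a current [8].

Lower bounds from non-embedding theorems for projective spaces are known in quantum tomography and phase retrieval [9], [10]. They are exact in special dimensions and leave a logarithmic gap in general. Our converse instead uses a Borsuk–Ulam theorem for the cyclic group of order four [11], [12]. It also borrows three classical devices: the sphere of sign patterns of Hobby and Rice [13], the exponential representation of Herglotz functions [14], and graph approximation of set-valued maps [15].

### C. Contributions and Organization

All signals are real, and both model orders are known.

1. For all $m\ge1$ and $n\ge2$, we give $2n-1$ explicit quadratic statistics and a semidefinite program that recovers every pair of non-zero signals up to sign from noiseless data (Theorem 1). Normalizing leaves $2n-2$ statistics for recovery up to scale. The inverse is Lipschitz on compact sets of such pairs (Proposition 1).
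2. For all $n\ge2$ and $m\ge5(n-1)$, both counts are optimal among all continuous sign-invariant measurements of the source (Theorem 2).
3. Odd measurements, including linear ones, must number at least $m-1$ (Proposition 2). Arbitrary continuous measurements must number at least $2n-O(\log n)$ when $m\ge2n-1$ (Proposition 3).

Section II sets up the model and Section III states the recovery results. Section IV constructs a family of ambiguities, from which Section V derives the converse. Section VI concludes. The longer proofs are in Appendices A–F.

### D. Notational Conventions

Vectors are indexed from zero, and entries outside their range are zero. Matrices are boldface and $\|\cdot\|$ is the Euclidean norm. We identify a vector $u$ with the polynomial $u(t)=\sum_k u_kt^k$, so that convolution is multiplication. We write $\hat u(\omega)=u(e^{i\omega})$ and $\partial=d/d\omega$. An integral sign without limits denotes the average over $\omega\in[0,2\pi]$. Primes label alternative signals and never denote derivatives.

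## II. System Model

### A. The Semi-Blind Deconvolution Problem

Fix $n\ge2$. Two non-zero sources $x,x'\in\mathbb R^m$ are *confusable* if $x\star y=x'\star y'$ for some non-zero $y,y'\in\mathbb R^n$.

**Definition 1.** A *side map* is a continuous map $F:\mathbb R^m\setminus\{0\}\to\mathbb R^p$. It is

- *resolving* if confusable sources with $F(x)=F(x')$ are always collinear;
- *strictly resolving* if such sources always satisfy $x'=\pm x$;
- *even* if $F(-x)=F(x)$, and *odd* if $F(-x)=-F(x)$.

If $x\star y=x'\star y'\ne0$ and $x'=\alpha x$, then $y'=y/\alpha$. Thus $F$ is resolving precisely when, for every $c\in\mathbb R^p$, all pairs in
$$\mathcal K_c=F^{-1}(c)\times(\mathbb R^n\setminus\{0\})$$
are identifiable in the sense of [1, Def. 1]. Appending the coordinate $\|x\|$ turns a resolving map into a strictly resolving one and preserves evenness.

Some regularity is needed, since a single discontinuous real function can encode all of $x$. Evenness holds for all second order statistics. It is also forced if the sets $\mathcal K_c$ are to be cones in the sense of [1, Sec. IV], that is, closed under all non-zero scalars.

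### B. Lifting

Let $\mathscr S:\mathbb R^{m\times n}\to\mathbb R^{m+n-1}$ be the linear operator with $\mathscr S(xy^T)=x\star y$. The ambiguity kernel of [1] is the set of matrices of rank at most two annihilated by $\mathscr S$. Confusable sources give elements $xy^T-x'y'^T$ of this kernel.

For a real vector $u$ and $j\ge0$, define
$$r_j(u)=\sum_k u_ku_{k+j},\qquad s_j(u)=\sum_k\Big(k+\frac j2\Big)u_ku_{k+j}.\tag{1}$$
Our side map is
$$F_\star(x)=\big(r_0(x),\dots,r_{n-1}(x),\,s_0(x),\dots,s_{n-2}(x)\big)\in\mathbb R^{2n-1}.\tag{2}$$
Replacing $u_ku_{k+j}$ by $\mathbf X_{k,k+j}$ in (1) gives a linear operator $\mathscr F$ on symmetric matrices with $\mathscr F(xx^T)=F_\star(x)$.

### C. Spectral Interpretation

Define
$$P_u=|\hat u|^2,\qquad C_u=\operatorname{Im}\big(\overline{\hat u}\,\partial\hat u\big).$$
These are the power spectrum of $u$ and its product with the group delay.

**Lemma 1.** *For a real vector $u$,*
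$$P_u=\sum_{j\in\mathbb Z}r_{|j|}(u)e^{ij\omega},\qquad C_u=\sum_{j\in\mathbb Z}s_{|j|}(u)e^{ij\omega}.\tag{3}$$
*If $u\in\mathbb R^n$, then $P_u$ has degree at most $n-1$, and $C_u-\frac{n-1}{2}P_u$ has degree at most $n-2$. If $\hat u=h\hat x$ on an interval, with $h$ smooth, then on that interval*
$$P_u=|h|^2P_x,\qquad C_u=|h|^2C_x+P_x\operatorname{Im}(\bar h\,\partial h).\tag{4}$$

*Proof:* Expansion gives $P_u=\sum_{k,l}u_ku_le^{i(k-l)\omega}$ and $C_u=\sum_{k,l}\frac{k+l}{2}u_ku_le^{i(k-l)\omega}$, which is (3). For $u\in\mathbb R^n$, the only terms with $|k-l|=n-1$ have $k+l=n-1$, which gives the degree bounds. Equation (4) is the product rule. ∎

## III. An Identifiability Result

Given $z=x\star y$ and $F_\star(x)$, form the $n\times n$ Toeplitz matrix $\mathbf T=[r_{|j-l|}(x)]$. Consider the following semidefinite program, with $\mathbf X\in\mathbb R^{m\times m}$ and $\mathbf Y\in\mathbb R^{n\times n}$:
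$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_k k^2\,\mathbf X_{k,k}\\
\text{subject to}\quad&\mathbf Z=\begin{bmatrix}\mathbf X&\mathbf W\\ \mathbf W^T&\mathbf Y\end{bmatrix}\succeq0,\qquad \mathscr S(\mathbf W)=z,\\
&\mathscr F(\mathbf X)=F_\star(x),\qquad \operatorname{tr}(\mathbf T\mathbf Y)=\|z\|^2 .
\end{aligned}\tag{P}
$$
The program depends only on data available to the receiver.

**Theorem 1.** *Let $m\ge1$ and $n\ge2$. For all non-zero $x\in\mathbb R^m$ and $y\in\mathbb R^n$, the unique solution of* (P) *is*
$$\mathbf Z_\star=\begin{bmatrix}x\\y\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}^T .$$
*Consequently $F_\star$ is an even strictly resolving map with $2n-1$ coordinates, and*
$$G_\star=\frac1{r_0}\big(r_1,\dots,r_{n-1},s_0,\dots,s_{n-2}\big)$$
*is a scale-invariant resolving map with $2n-2$ coordinates.*

*Proof:* Appendix A. ∎

Common zeros, zeros on the unit circle and vanishing end samples are all allowed. In particular, the theorem covers overestimated model orders, which are fatal without side information [1, Sec. IV-A]. The inverse does not become singular at any of these pairs.

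**Proposition 1.** *Let $\Psi(x,y)=(x\star y,F_\star(x))$, and let $\mathcal C$ be a compact set of pairs whose two components are non-zero. There is a constant $c>0$, depending on $m$, $n$ and $\mathcal C$, such that*
$$\|\Psi(\xi)-\Psi(\xi')\|\ge c\,\min\{\|\xi-\xi'\|,\|\xi+\xi'\|\}\qquad\text{for all }\xi,\xi'\in\mathcal C.$$

*Proof:* Appendix B. ∎

**Remark 1.** On the smaller domain $\{x_0\ne0\}$, the $n-1$ ratios $x_1/x_0,\dots,x_{n-1}/x_0$ act as a training sequence and identify the pair. They have no continuous extension to all non-zero sources. Under its hypotheses, Theorem 2 shows that covering all sources takes exactly twice as many numbers.

## IV. Parameterizing a Family of Ambiguities

Define the quarter turn $J(x,x')=(-x',x)$ on $\mathbb R^m\times\mathbb R^m$. If $F$ is even, then $J$ reverses the sign of $F(x)-F(x')$. The next lemma supplies ambiguities indexed by $2n-1$ parameters whose signs are also reversed by $J$.

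**Lemma 2.** *Let $m\ge n\ge2$. There are linear subspaces $\mathcal V_f\subseteq\mathbb R^m\times\mathbb R^m$, indexed by $f\in\mathbb R^{2n-1}$, with the following properties.*

1. *$\dim\mathcal V_f\ge m-n+1$.*
2. *The set $\{(f,e):e\in\mathcal V_f\}$ is closed.*
3. *$\mathcal V_{-f}=J\mathcal V_f$.*
4. *If $f\ne0$ and $(x,x')\in\mathcal V_f\setminus\{0\}$, then $x$ and $x'$ are non-zero and confusable, and $x'\ne\pm x$.*

*Proof:* Appendix C. ∎

In the construction, $f$ is a polynomial of degree at most $2n-2$. Its real sign changes are alternately the zeros and the poles of the ratio $x'/x$. When two sign changes merge, a zero cancels a pole and the ratio drops in degree. The family thus joins ambiguities of all degrees up to $n-1$.

The dimension of $\mathcal V_f$ jumps at these cancellations, so the subspaces do not form a vector bundle. An approximate selection is enough for our purpose. Let $S_k$ be the unit sphere of $\mathbb C^k$ and $\Sigma$ the unit sphere of $\mathbb R^m\times\mathbb R^m$. Give $S_k\times\Sigma$ the maximum of the two Euclidean distances.

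**Lemma 3.** *Let $\Gamma\subseteq S_k\times\Sigma$ be closed and invariant under $(w,e)\mapsto(iw,Je)$. Suppose that every fiber $\Gamma_w=\{e:(w,e)\in\Gamma\}$ is the unit sphere of a subspace of dimension at least $2k$. Then for every $\epsilon>0$ there is a continuous $\sigma:S_k\to\Sigma$ such that, for all $w$,*
$$\sigma(iw)=J\sigma(w),\qquad \operatorname{dist}\big((w,\sigma(w)),\Gamma\big)<\epsilon .$$

*Proof:* Appendix D. ∎

## V. Unidentifiability Results

### A. Sign-Invariant Side Information

We use the following published lower bound on the level of a real projective space.

**Fact 1** (Pfister and Stolz [11]). *If $H:S_k\to\mathbb R^q\setminus\{0\}$ is continuous and $H(iw)=-H(w)$ for all $w$, then $q\ge k+1$.*

We need it only for even $k$, where it is also a special case of [12, Thm. 1.1].

**Theorem 2.** *Let $n\ge2$ and $m\ge5(n-1)$, and let $F:\mathbb R^m\setminus\{0\}\to\mathbb R^p$ be continuous and even.*

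1. *If $F$ is strictly resolving, then $p\ge2n-1$.*
2. *If $F$ is resolving, then $p\ge2n-2$.*

*Proof:* Appendix E. ∎

Both bounds are attained by Theorem 1. The converse places no restriction on the decoder and assumes no smoothness or algebraic structure for $F$.

**Remark 2.** Some lower bound on $m$ is necessary. If $m=n$ is even, read $x$ as a complex polynomial with $n/2$ coefficients and square it. The resulting $2n-2$ real numbers determine $\pm x$, so part 1 fails. Such savings are familiar in generalized phase retrieval [10]. Theorem 2 shows that they disappear for long sources.

**Remark 3.** The explicitly parameterized part $\mathcal N_0$ of the kernel in [1] involves only sources that are already confusable through channels of length two. By Theorem 1 with $n=2$, the two numbers $r_1/r_0$ and $s_0/r_0$ remove it. The other $2n-4$ numbers in Theorem 2 are forced by the rest of the kernel.

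### B. Side Information Without Sign Invariance

For linear measurements, and more generally for odd ones, $\mathcal N_0$ alone enforces the order of growth predicted in [1].

**Proposition 2.** *For $m,n\ge2$, every odd resolving side map has $p\ge m-1$.*

*Proof:* The map $g\mapsto F((g,0))-F((0,g))$ is continuous and odd on the unit sphere of $\mathbb R^{m-1}$. If $p\le m-2$, it has a zero by the Borsuk–Ulam theorem. But $(g,0)$ and $(0,g)$ are confusable and not collinear. ∎

Dropping all symmetry assumptions can improve on Theorem 1 by at most a logarithmic term.

**Proposition 3.** *For all sufficiently large $n$ and all $m\ge2n-1$, every resolving side map has*
$$p>2(n-1)-6\log_2(n-1)-6 .$$

*Proof:* Appendix F. ∎

## VI. Conclusions

The dimension of the ambiguity kernel grows with the length of the source, but the continuous side information needed to remove it does not. For real signals with $m\ge5(n-1)$, exactly $2n-2$ continuous sign-invariant measurements of the source are required to identify all non-zero pairs up to scale, and exactly $2n-1$ to identify them up to sign. Short-lag correlations and one convex program attain these limits.

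We have not determined the smallest $m$ at which the converse starts to hold, nor the exact count without sign invariance. The dependence of the stability constant on the model orders is also left open.

## Appendix A: Proof of Theorem 1

For $v\in\mathbb R^n$ we have $v^T\mathbf Tv=\int P_xP_v$. In particular $y^T\mathbf Ty=\|z\|^2$, so $\mathbf Z_\star$ is feasible.

Let $\mathbf Z$ be any feasible matrix, and write it as a finite sum
$$\mathbf Z=\sum_l\begin{bmatrix}u^l\\v^l\end{bmatrix}\begin{bmatrix}u^l\\v^l\end{bmatrix}^T,\qquad u^l\in\mathbb R^m,\ v^l\in\mathbb R^n,$$
where the superscript $l$ is an index. By (3), the constraints say the following.

- (C1) $\sum_l\hat u^l\hat v^l=\hat x\hat y$.
- (C2) $\sum_lP_{u^l}-P_x$ is orthogonal to all trigonometric polynomials of degree at most $n-1$.
- (C3) $\sum_lC_{u^l}-C_x$ is orthogonal to all trigonometric polynomials of degree at most $n-2$.
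- (C4) $\sum_l\int P_xP_{v^l}=\|z\|^2$.

*Step 1: A common multiplier.* Testing (C2) against $P_y$ gives $\sum_l\int P_{u^l}P_y=\|z\|^2$. Together with (C1) and (C4), this yields
$$\sum_l\int\Big|\hat u^l\,\overline{\hat y}-\hat x\,\overline{\hat v^l}\Big|^2=2\|z\|^2-2\operatorname{Re}\int\overline{\hat x\hat y}\sum_l\hat u^l\hat v^l=0 .$$
From now on we work outside the finitely many frequencies at which $\hat x\hat y$ vanishes. There, the smooth functions $h_l=\hat u^l/\hat x$ satisfy
$$\hat u^l=h_l\,\hat x,\qquad \hat v^l=\bar h_l\,\hat y .\tag{5}$$

*Step 2: The magnitude.* Put $\mu=\sum_l|h_l|^2-1$. By (5),
$$\sum_lP_{u^l}-P_x=\mu P_x,\qquad \sum_lP_{v^l}-P_y=\mu P_y .$$
The second expression is a trigonometric polynomial of degree at most $n-1$. Using it as the test function in (C2) gives $\int\mu^2P_xP_y=0$. Hence
$$\sum_l|h_l|^2=1,\qquad\sum_lP_{v^l}=P_y.\tag{6}$$

*Step 3: The group delay.* Put $\eta=\operatorname{Im}\sum_l\bar h_l\,\partial h_l$. By (4), (5) and (6),
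$$\sum_lC_{u^l}-C_x=\eta P_x,\qquad\sum_lC_{v^l}-C_y=-\eta P_y .$$
By (6), the second expression equals
$$\sum_l\Big(C_{v^l}-\tfrac{n-1}2P_{v^l}\Big)-\Big(C_y-\tfrac{n-1}2P_y\Big),$$
which has degree at most $n-2$ by Lemma 1. Using it as the test function in (C3) gives $\int\eta^2P_xP_y=0$, so $\eta=0$. Differentiating the first identity in (6) shows that the real part of $\sum_l\bar h_l\,\partial h_l$ also vanishes. Therefore
$$\sum_l\bar h_l\,\partial h_l=0.\tag{7}$$

*Step 4: The objective.* By Parseval's identity, the objective equals $\sum_l\int|\partial\hat u^l|^2$. Substitute $\partial\hat u^l=h_l\,\partial\hat x+\hat x\,\partial h_l$. The cross terms cancel by (7), and (6) gives
$$\sum_kk^2\mathbf X_{k,k}=\sum_kk^2x_k^2+\int P_x\sum_l|\partial h_l|^2 .$$
Thus $\mathbf Z_\star$ is optimal. If $\mathbf Z$ is also optimal, each $h_l$ equals a constant $c_l$ on some interval. Trigonometric polynomials that agree on an interval are identical, so $u^l=c_lx$ and $v^l=\bar c_ly$. The vectors are real and $x\neq0$, so $c_l$ is real. By (6), $\sum_lc_l^2=1$, and hence $\mathbf Z=\mathbf Z_\star$.

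Two pairs with the same output and the same value of $F_\star$ define the same program, so they agree up to a common sign. Thus $F_\star$ is strictly resolving. If $x$ and $x'$ are confusable and $G_\star(x)=G_\star(x')$, then $x/\|x\|$ and $x'/\|x'\|$ are confusable and have the same value of $F_\star$. Hence $x$ and $x'$ are collinear. ∎

## Appendix B: Proof of Proposition 1

We first show that the differential of $\Psi$ is injective at every $(x,y)$ with $x,y\ne0$. Let $(u,v)$ lie in its kernel. Then $\hat u\hat y+\hat x\hat v=0$. Away from finitely many frequencies we may therefore write $\hat u=h\hat x$ and $\hat v=-h\hat y$.

Let $\dot P_x$ and $\dot C_x$ be the derivatives of $P_{x+\tau u}$ and $C_{x+\tau u}$ at $\tau=0$. Define $\dot P_y$ and $\dot C_y$ in the same way using $v$. Applying (4) to the multipliers $1\pm\tau h$ gives
$$\dot P_x=2P_x\operatorname{Re}h,\qquad\dot P_y=-2P_y\operatorname{Re}h .$$
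The Fourier coefficients of $\dot P_x$ vanish up to order $n-1$, and $\dot P_y$ has degree at most $n-1$. The two functions are orthogonal, so $\operatorname{Re}h=0$. Then (4) gives
$$\dot C_x=P_x\operatorname{Im}\partial h,\qquad\dot C_y=-P_y\operatorname{Im}\partial h .$$
Since $\dot P_y=0$, Lemma 1 shows that $\dot C_y$ has degree at most $n-2$. It is therefore orthogonal to $\dot C_x$, and $\operatorname{Im}\partial h=0$. So $h$ is an imaginary constant on some interval. As all the vectors are real, $u=v=0$.

Suppose now that the proposition fails. Then there are $\xi_j,\xi_j'\in\mathcal C$ with $\xi_j'\neq\pm\xi_j$ and
$$\frac{\|\Psi(\xi_j)-\Psi(\xi_j')\|}{\min\{\|\xi_j-\xi_j'\|,\|\xi_j+\xi_j'\|\}}\to0.$$
Pass to convergent subsequences. By Theorem 1, the limits agree up to sign. Since $\Psi(-\xi)=\Psi(\xi)$, we may change the sign of $\xi_j'$ and assume that both limits equal $\xi\in\mathcal C$. The map $\Psi$ is quadratic, so
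$$\Psi(\xi_j)-\Psi(\xi_j')=d\Psi_{(\xi_j+\xi_j')/2}(\xi_j-\xi_j').$$
Any limit point of $(\xi_j-\xi_j')/\|\xi_j-\xi_j'\|$ is then a unit vector in the kernel of $d\Psi_\xi$, a contradiction. ∎

## Appendix C: Proof of Lemma 2

Set $\mathcal V_0=\mathbb R^m\times\mathbb R^m$. Regard a non-zero $f\in\mathbb R^{2n-1}$ as a polynomial of degree at most $2n-2$, and put
$$E_f=\{\tau\in\mathbb R:f(\tau)<0\},\qquad\ell(f)=\int_0^1f(\tau)\,d\tau .$$
For $t$ in the open upper half plane, define
$$\rho_f(t)=\exp\left(\ell(f)+\int_{E_f}\Big(\frac1{\tau-t}-\frac{\tau}{1+\tau^2}\Big)d\tau\right).\tag{8}$$
For fixed $t$, the integrand is continuous and is $O(\tau^{-2})$ at infinity, so it is integrable over $\mathbb R$. Define
$$\mathcal V_f=\{(x,x')\in\mathbb R^m\times\mathbb R^m:\ x'(t)=\rho_f(t)\,x(t)\ \text{ whenever }\operatorname{Im}t>0\}.$$

*Evaluating $\rho_f$.* With the principal logarithm, the integrand in (8) has the antiderivative
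$$A(\tau)=\log(\tau-t)-\tfrac12\log(1+\tau^2).$$
Its limits are $A(+\infty)=0$ and $A(-\infty)=-i\pi$. Thus $e^{A(\tau)}=(\tau-t)/\sqrt{1+\tau^2}$ for finite $\tau$, and $e^{A(\pm\infty)}=\pm1$.

The set $E_f$ is a finite union of disjoint open intervals, and an interval $(\alpha,\beta)$ contributes the factor $e^{A(\beta)}/e^{A(\alpha)}$ to (8). The factors at a common endpoint of two intervals cancel. Therefore
$$\rho_f(t)=c\,\frac{b(t)}{a(t)},\qquad c\in\mathbb R\setminus\{0\}.\tag{9}$$
Here $a$ and $b$ are monic with simple real zeros. The zeros of $a$ are the points where $f$ changes from positive to negative, and those of $b$ are the points where it changes from negative to positive. The two kinds of sign change alternate, and there are at most $2n-2$ in total. Hence $\deg a\le n-1$ and $\deg b\le n-1$.

*Property 1.* By (9), $\mathcal V_f$ contains $(ga,\,cgb)$ for every real polynomial $g$ of degree at most $m-n$.

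*Property 2.* Let $f_j\to f$ and $e_j\to e$ with $e_j\in\mathcal V_{f_j}$. If $f=0$, there is nothing to prove. Otherwise, the indicator of $E_{f_j}$ converges to that of $E_f$ outside the finitely many zeros of $f$. Dominated convergence gives $\rho_{f_j}(t)\to\rho_f(t)$ for each $t$, so $e\in\mathcal V_f$.

*Property 3.* This is trivial for $f=0$. For $f\ne0$, the sets $E_f$ and $E_{-f}$ partition $\mathbb R$ up to finitely many points, and $\ell(-f)=-\ell(f)$. Hence
$$\rho_f\,\rho_{-f}=e^{A(+\infty)-A(-\infty)}=-1 .$$
So $x'=\rho_fx$ is equivalent to $x=\rho_{-f}\cdot(-x')$, that is, to $J(x,x')\in\mathcal V_{-f}$.

*Property 4.* A non-zero element of $\mathcal V_f$ satisfies $x\cdot cb=x'\cdot a$. Both components are therefore non-zero, and they are confusable through the channels $cb$ and $a$. It remains to check that $\rho_f$ is not the constant $1$ or $-1$. If $f$ changes sign, then $\rho_f$ is not constant, because $a$ and $b$ have no common zero. If $f$ does not change sign, then $\ell(f)\ne0$ and $\rho_f=\pm e^{\ell(f)}$. ∎

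## Appendix D: Proof of Lemma 3

We follow the skeleton-by-skeleton method of graph approximation [15], keeping track of the symmetry.

Triangulate $S_k$ by radially projecting iterated barycentric subdivisions of the boundary of the cross-polytope in $\mathbb C^k=\mathbb R^{2k}$. These triangulations have arbitrarily small mesh and are invariant under multiplication by $i$. The group $\{\pm1,\pm i\}$ permutes the simplices freely, since an element that preserves a simplex fixes its barycenter.

Call a continuous map from a skeleton to $\Sigma$ an *$\epsilon$-selection* if it satisfies both conclusions of the lemma on that skeleton. We prove the following statement by induction on $j\le2k-1$:

> For every $\epsilon\in(0,1)$, each sufficiently fine triangulation admits an $\epsilon$-selection on its $j$-skeleton.

The case $j=2k-1$ gives the lemma.

*Induction basis.* For one vertex $w$ in each orbit, choose $\sigma(w)\in\Gamma_w$. Extend by the rule $\sigma(iw)=J\sigma(w)$.

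*Induction step.* Let $1\le j\le 2k-1$ and fix $\epsilon\in(0,1)$. Since $\Gamma$ is compact, each $c\in S_k$ has a radius $R_c\in(0,\epsilon/2)$ such that
$$\|w-c\|<2R_c\ \text{ and }\ e\in\Gamma_w\quad\Longrightarrow\quad\operatorname{dist}(e,\Gamma_c)<\epsilon/2 .\tag{10}$$
Cover $S_k$ by finitely many open balls $B(c,R_c)$, and let $\delta$ be half the smallest of their radii. Take any triangulation of mesh less than $\delta$ that is fine enough to admit a $\delta$-selection $\sigma$ on its $(j-1)$-skeleton.

Let $\Delta$ be a $j$-simplex, and choose a ball $B(c,R_c)$ of the cover that contains one of its vertices. For each $w$ on the boundary of $\Delta$, there is a point $(w',e')\in\Gamma$ within distance $\delta$ of $(w,\sigma(w))$. We have $\|w'-c\|<R_c+2\delta\le2R_c$, so (10) gives $\operatorname{dist}(\sigma(w),\Gamma_c)<\delta+\epsilon/2<\epsilon$. Thus $\sigma$ maps the boundary of $\Delta$ into
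$$\mathcal U=\{e\in\Sigma:\operatorname{dist}(e,\Gamma_c)<\epsilon\}.$$

The set $\mathcal U$ deformation retracts onto $\Gamma_c$: shrink the component orthogonal to the span of $\Gamma_c$ and renormalize. The sphere $\Gamma_c$ has dimension at least $2k-1>j-1$, so the boundary map extends to a continuous map $\Delta\to\mathcal U$. Every point of $\Delta$ is within distance $2R_c<\epsilon$ of $c$. The graph of the extension therefore stays within distance $\epsilon$ of $\{c\}\times\Gamma_c\subseteq\Gamma$.

Carry out this extension for one $j$-simplex in each orbit, and use $\sigma(iw)=J\sigma(w)$ on the others. The group acts by isometries preserving $\Gamma$, so the result is an $\epsilon$-selection on the $j$-skeleton. ∎

## Appendix E: Proof of Theorem 2

Part 2 follows from part 1 by appending $\|x\|$ to $F$. For part 1, suppose that $F$ is even and strictly resolving with $p\le2n-2$. After padding with zeros, we may assume that $p=2n-2$.

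Put $k=2n-2$. Call a continuous map $H:S_k\to\mathbb R^q\setminus\{0\}$ *admissible* if $H(iw)=-H(w)$ for all $w$. Admissible maps exist, for example the map that squares each complex coordinate. Choose one with the least possible $q$. We shall use $F$ to remove one of its coordinates.

By Fact 1, $q\ge2n-1$. Write $H=(H_1,H_2)$, where $H_1$ has $2n-1$ coordinates and $H_2$ has the remaining $q-2n+1\ge0$. With the subspaces of Lemma 2, define
$$\Gamma=\{(w,e)\in S_k\times\Sigma:\ e\in\mathcal V_{H_1(w)}\}.$$
This set is closed by property 2 and invariant under $(w,e)\mapsto(iw,Je)$ by property 3. By property 1, its fibers are unit spheres of subspaces of dimension at least
$$m-n+1\ge4(n-1)=2k .$$
So $\Gamma$ satisfies the hypotheses of Lemma 3.

Define $\Phi:\Sigma\to\mathbb R^{2n-2}$ by
$$\Phi(x,x')=\|x\|\,\|x'\|\,\frac{F(x)-F(x')}{1+\|F(x)-F(x')\|},$$
with $\Phi=0$ when $x=0$ or $x'=0$. The fraction is bounded, so $\Phi$ is continuous. Since $F$ is even, $\Phi(Je)=-\Phi(e)$.

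We claim that $\Gamma$ is disjoint from the compact set
$$\mathcal B=\{(w,e)\in S_k\times\Sigma:\ H_2(w)=0,\ \Phi(e)=0\}.$$
Indeed, let $(w,e)\in\Gamma$ with $H_2(w)=0$, and write $e=(x,x')$. Since $H$ has no zero, $H_1(w)\ne0$. By property 4, the sources $x$ and $x'$ are non-zero and confusable, and $x'\ne\pm x$. As $F$ is strictly resolving, $F(x)\neq F(x')$, and so $\Phi(e)\ne0$.

By compactness, some $\epsilon$-neighborhood of $\Gamma$ also misses $\mathcal B$. Let $\sigma$ be the map given by Lemma 3 for this $\epsilon$, and set
$$\widetilde H(w)=\big(\Phi(\sigma(w)),\,H_2(w)\big).$$
This map is continuous, and it has no zero because the graph of $\sigma$ misses $\mathcal B$. Moreover,
$$\widetilde H(iw)=\big(\Phi(J\sigma(w)),\,-H_2(w)\big)=-\widetilde H(w).$$
Thus $\widetilde H$ is admissible and has $(2n-2)+(q-2n+1)=q-1$ coordinates. This contradicts the minimality of $q$. ∎

## Appendix F: Proof of Proposition 3

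Put $N=n-1$. We use two published results.

- If $q>N$ and there is a continuous map $S^N\times S^N\to S^q$ that is odd in each variable, then $\mathbb{RP}^N$ immerses in $\mathbb R^q$ [16].
- For $j\ge1$, the space $\mathbb{RP}^{2(j+\alpha(j)-1)}$ does not immerse in $\mathbb R^{4j-2\alpha(j)}$, where $\alpha(j)$ is the number of ones in the binary expansion of $j$ [17].

For unit vectors $a,b\in\mathbb R^n$, let $c=b-\langle a,b\rangle a$ and $x_\pm=a\star(a\pm c)$. These sources have length $2n-1\le m$, and we pad them with zeros. They are non-zero because $c\perp a$. Define
$$B(a,b)=\big(\langle a,b\rangle,\ F(x_+)-F(x_-)\big)\in\mathbb R^{p+1}.$$
Changing the sign of either $a$ or $b$ exchanges $x_+$ and $x_-$, so $B$ is odd in each variable. If $\langle a,b\rangle=0$, then $x_+$ and $x_-$ are not collinear, and $x_+\star(a-b)=x_-\star(a+b)$. Since $F$ is resolving, $B$ has no zero. Normalizing $B$, and padding it with zeros if necessary, shows that $\mathbb{RP}^N$ immerses in $\mathbb R^q$ with $q=\max\{p,N+1\}$.

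Take $j=\lfloor N/2\rfloor-\lceil\log_2N\rceil$, which is positive for large $N$. Then $\alpha(j)\le\log_2N$, so $2(j+\alpha(j)-1)\le N$. The non-immersion theorem gives
$$q>4j-2\alpha(j)\ge2N-6\log_2N-6 .$$
For large $N$ the right side exceeds $N+1$, so $q=p$. ∎
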